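\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\prox}{\operatorname{prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the local convergence of the proximal Gauss-Newton method under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bouza Allende and Gon\c calves on the local convergence of the proximal Gauss-Newton method under a majorant condition. The error of one step is obtained by subtracting two optimality conditions, so no perturbation theory for Moore-Penrose inverses or proximity operators is needed. The same proof removes the condition number from the hypotheses, the radius and the error bound. The resulting bound is attained in dimension one.
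\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be real or complex Hilbert spaces and let $\Omega\subseteq\X$ be open. This paper concerns the {\it penalized nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\ \frac12\|F(x)\|^2+J(x),
\end{equation}
in which $F:\Omega\to\Y$ is continuously differentiable and $J:\X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. To solve it, Salzo and Villa \cite{SV} proposed the proximal Gauss-Newton method
\begin{equation}\label{eq:method}
x_{k+1}=\prox_J^{H(x_k)}\big(x_k-F'(x_k)^\dagger F(x_k)\big),\qquad k=0,1,\ldots,
\end{equation}
where $H(x)=F'(x)^*F'(x)$. For $J=0$ this is the usual Gauss-Newton method.

Local convergence of \eqref{eq:method} was proved in \cite{SV} under generalized Lipschitz conditions. Bouza Allende and Gon\c calves \cite{BG} proved it under a majorant condition, which had been used for $J=0$ in \cite{FGO}. Later variants involve center-majorant functions \cite{AM} and approximate projections \cite{GM}. In \cite{SV,BG} the solution is written as a fixed point, and the Gauss-Newton step and the proximal step are estimated separately. This requires a perturbation theorem for the Moore-Penrose inverse, a bound for the variation of $\prox_J^H(z)$ in both $z$ and $H$, and several bounds for $H(x)$. In \cite{BG}, the monotonicity of seven scalar functions is then used to complete the argument.

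Our purpose is to prove the main theorem of \cite{BG} without these ingredients. We do not split the step. The Moore-Penrose inverse cancels in the optimality condition for $x_{k+1}$, and comparing this condition with the one for the solution bounds the new error at once (Lemma~\ref{lem:step}). The majorant function is handled by a single inequality between slopes of chords. The constants obtained are smaller than those of \cite{BG}, and they do not contain the condition number of $F'$ at the solution.

The tools are standard. Comparing optimality conditions by monotonicity is familiar from Newton's method for generalized equations and from proximal Newton methods; see \cite{LSS} and, closest to our setting, \cite[Lemma~9]{Si}. It also appears in \cite[Lemma~3]{SV}, where it serves to compare two metrics. For $J=0$, the splitting of the error into a linearization term and a residual term is that of \cite[Theorem~10.2.1]{DS}. The use of chord slopes and the integral estimate of the linearization error follow \cite{FGO,BG}. What we add is to apply the comparison to the whole step \eqref{eq:method}, with the error measured through $F'(x_k)$.

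The paper is arranged as follows. Notation is fixed below, and Section~\ref{sec:pre} contains the estimate for one step. The theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:special} treats the Lipschitz case and a case of equality.

\subsection{Notation and an auxiliary result}

We write $\langle\cdot,\cdot\rangle$ for the real part of the inner product, $B(x,r)$ for an open ball, $T^*$ and $T^\dagger$ for the adjoint and the Moore-Penrose inverse of $T$, and $D^+$ for the right derivative. We assume $\X\neq\{0\}$. Once $x_*$ is fixed, $\sigma(x):=\|x-x_*\|$.

\begin{proposition}\label{pr:chord}
If $\varphi:[0,R)\to\mathbb R$ is convex, $t\in(0,R)$ and $\lambda,\tau\in[0,1]$, then
\[
\varphi(\lambda t)-\varphi(\tau\lambda t)\le\lambda\,[\varphi(t)-\varphi(\tau t)].
\]
\end{proposition}
\begin{proof}
Both sides vanish if $\lambda=0$ or $\tau=1$. Otherwise the inequality says that the slope of $\varphi$ over $[\tau\lambda t,\lambda t]$ is at most its slope over $[\tau t,t]$. This holds because the slope of a chord of a convex function is nondecreasing in each endpoint.
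\end{proof}

\section{Preliminaries}\label{sec:pre}

\subsection{Generalized inverses and proximity operators}

We need three textbook facts; see \cite{Gr} for the first and \cite{BC} for the others.

If a bounded linear operator $T:\X\to\Y$ is injective with closed image, then $T^\dagger=(T^*T)^{-1}T^*$. In particular, $T^\dagger T=I$ and $T^*TT^\dagger=T^*$. This applies whenever $\|Tu\|\ge m\|u\|$ for all $u$ and some $m>0$.

If $H$ is bounded and selfadjoint, and $\langle Hu,u\rangle\ge\mu\|u\|^2$ for all $u$ and some $\mu>0$, then $y\mapsto J(y)+\frac12\langle H(y-z),y-z\rangle$ has a unique minimizer $p=:\prox_J^H(z)$, and
\begin{equation}\label{eq:prox}
H(z-p)\in\partial J(p).
\end{equation}

Finally, $\partial J$ is monotone: if $v\in\partial J(p)$ and $w\in\partial J(y)$, then $\langle v-w,p-y\rangle\ge0$. This is the sum of the two subgradient inequalities.

\subsection{One step of the proximal Gauss-Newton method}

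For $x\in\Omega$, let $x_+:=\prox_J^{H(x)}(x-F'(x)^\dagger F(x))$ whenever this is defined. Given $x_*\in\Omega$, the linearization error of $F$ is
\[
E(x):=F(x_*)-F(x)-F'(x)(x_*-x).
\]

\begin{lemma}\label{lem:step}
Let $x,x_*\in\Omega$ and $m>0$. Suppose that $-F'(x_*)^*F(x_*)\in\partial J(x_*)$ and that $\|F'(x)u\|\ge m\|u\|$ for all $u\in\X$. Then $x_+$ is well defined and
\[
\|x_+-x_*\|\le\frac{\|E(x)\|}{m}+\frac{\|F(x_*)\|\,\|F'(x)-F'(x_*)\|}{m^2}.
\]
\end{lemma}
\begin{proof}
Put $T=F'(x)$ and $T_*=F'(x_*)$. The lower bound on $T$ gives $\langle H(x)u,u\rangle\ge m^2\|u\|^2$, so $T^\dagger$ and $x_+$ are well defined. Let $d=x_+-x_*$. By \eqref{eq:prox} and $T^*TT^\dagger=T^*$, the set $\partial J(x_+)$ contains
\[
-T^*\big[F(x)+T(x_+-x)\big]=-T^*\big[F(x_*)-E(x)+Td\big].
\]
Since $\partial J(x_*)$ contains $-T_*^*F(x_*)$, monotonicity of $\partial J$ gives
\[
\|Td\|^2\le\langle E(x),Td\rangle-\langle F(x_*),(T-T_*)d\rangle .
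\]
By the Cauchy-Schwarz inequality and $\|d\|\le\|Td\|/m$, the right side is at most $\big(\|E(x)\|+\|F(x_*)\|\|T-T_*\|/m\big)\|Td\|$. Hence
\[
m\|d\|\le\|Td\|\le\|E(x)\|+\|F(x_*)\|\,\|T-T_*\|/m.\qedhere
\]
\end{proof}

\section{Local analysis for the proximal Gauss-Newton method}\label{sec:main}

We first state the theorem of \cite{BG} and the sharper form that our proof yields. We then collect the facts needed about the majorant function, insert the majorant condition into Lemma~\ref{lem:step}, and iterate.

\begin{theorem}[Bouza Allende and Gon\c calves]\label{th:main}
Let $\Omega$, $F$ and $J$ be as in \eqref{eq:p}, with $F'(x)$ of closed image for each $x\in\Omega$. Fix $x_*\in\Omega$ and $R>0$, and put
\[
c:=\|F(x_*)\|,\qquad \beta:=\|F'(x_*)^\dagger\|,\qquad \kappa:=\beta\|F'(x_*)\|,
\]
\[
\delta:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
\]
Assume that $-F'(x_*)^*F(x_*)\in\partial J(x_*)$ and that $F'(x_*)$ is injective. Let $f:[0,R)\to\mathbb R$ be a continuously differentiable function with
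\begin{equation}\label{eq:maj}
\beta\,\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\sigma(x))-f'(\tau\sigma(x))
\end{equation}
for all $x\in B(x_*,\delta)$ and $\tau\in[0,1]$, and assume that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $[(1+\sqrt2)\kappa+1]\,c\beta D^+f'(0)<1$.
\end{itemize}
Set $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and, for $t\in(0,\nu)$,
\begin{align*}
C_2(t)&:=\frac{[f'(t)+1+\kappa][tf'(t)-f(t)]+(1+\sqrt2)c\beta[f'(t)+1]^2}{[tf'(t)]^2},\\
C_1(t)&:=\frac{c\beta[(1+\sqrt2)\kappa+1][f'(t)+1]}{t[f'(t)]^2},\\
Q(t)&:=tC_2(t)+C_1(t)\\
&\phantom{:}=\frac{[f'(t)+1+\kappa]\big[tf'(t)-f(t)+c\beta(1+\sqrt2)(f'(t)+1)\big]+c\beta[f'(t)+1]}{t[f'(t)]^2}.
\end{align*}
Then $\nu$, $\rho:=\sup\{t\in(0,\nu):Q(t)<1\}$ and $r:=\min\{\rho,\delta\}$ are positive. For every $x_0\in B(x_*,r)\setminus\{x_*\}$, the sequence \eqref{eq:method} is well defined, stays in $B(x_*,r)$, converges to $x_*$, and satisfies
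\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le C_2(\sigma(x_0))\|x_k-x_*\|^2+C_1(\sigma(x_0))\|x_k-x_*\|,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

The coefficients that actually arise in the proof are, for $t\in(0,\nu)$,
\[
a(t):=\frac{tf'(t)-f(t)}{t^2|f'(t)|},\qquad b(t):=\frac{c\beta[f'(t)+1]}{t[f'(t)]^2},\qquad q(t):=ta(t)+b(t).
\]

\begin{theorem}\label{th:sharp}
Theorem~\ref{th:main} remains true if $C_2$, $C_1$, $Q$ are replaced by $a$, $b$, $q$, and {\bf h3} is weakened to $c\beta D^+f'(0)<1$.
\end{theorem}

In the rest of this section the hypotheses of Theorem~\ref{th:main}, other than {\bf h3}, are in force. As $F'(x_*)^\dagger F'(x_*)=I$, we have
\begin{equation}\label{eq:beta}
\|u\|\le\beta\|F'(x_*)u\|\quad\text{for all }u\in\X,\qquad\text{and hence}\qquad\kappa\ge1.
\end{equation}

\subsection{The majorant function}

Since $\Omega$ is open, $\delta>0$. By {\bf h1}, {\bf h2} and the continuity of $f'$, we have $\nu>0$ and $-1\le f'<0$ on $[0,\nu)$.

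\begin{proposition}\label{pr:scalar}
On $(0,\nu)$ we have $0\le a\le C_2$ and $0\le b\le C_1$, so that $q\le Q$. As $t\downarrow0$,
\[
q(t)\to c\beta D^+f'(0),\qquad Q(t)\to[(1+\sqrt2)\kappa+1]\,c\beta D^+f'(0).
\]
\end{proposition}
\begin{proof}
The inequalities follow from $tf'(t)-f(t)=\int_0^t[f'(t)-f'(u)]\,du\ge0$ and $|f'(t)|\le1\le\kappa\le f'(t)+1+\kappa$. The limits follow from $f'(t)\to-1$, $f(t)/t\to-1$ and $[f'(t)+1]/t\to D^+f'(0)$. This last number is finite because $f'$ is convex and increasing.
\end{proof}

\subsection{Relationship of the majorant function with the iteration}

\begin{lemma}\label{lem:maj}
Let $t\in(0,\nu)$ and $x\in B(x_*,\delta)$ with $\sigma(x)\le t$. Then $x_+$ is well defined and
\[
\sigma(x_+)\le a(t)\sigma(x)^2+b(t)\sigma(x).
\]
\end{lemma}
\begin{proof}
Write $\sigma(x)=\lambda t$ with $\lambda\in[0,1]$, and $x_\tau=x_*+\tau(x-x_*)$. By \eqref{eq:maj} and Proposition~\ref{pr:chord},
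\begin{equation}\label{eq:scaled}
\beta\|F'(x)-F'(x_\tau)\|\le\lambda[f'(t)-f'(\tau t)],\qquad\tau\in[0,1].
\end{equation}
Taking $\tau=0$, and then integrating in $E(x)=\int_0^1[F'(x)-F'(x_\tau)](x-x_*)\,d\tau$, we get
\begin{equation}\label{eq:two}
\beta\|F'(x)-F'(x_*)\|\le\lambda[f'(t)+1],\qquad \beta\|E(x)\|\le\lambda^2[tf'(t)-f(t)].
\end{equation}
The first of these bounds, \eqref{eq:beta} and the triangle inequality give
\[
\beta\|F'(x)u\|\ge\|u\|-[f'(t)+1]\|u\|=|f'(t)|\,\|u\|,\qquad u\in\X.
\]
So Lemma~\ref{lem:step} applies with $m=|f'(t)|/\beta$, and by \eqref{eq:two} it yields
\[
\sigma(x_+)\le\lambda^2\,\frac{tf'(t)-f(t)}{|f'(t)|}+\lambda\,\frac{c\beta[f'(t)+1]}{[f'(t)]^2}=a(t)\sigma(x)^2+b(t)\sigma(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:sharp}}

\begin{proof}
By {\bf h3} and Proposition~\ref{pr:scalar}, $Q(t)<1$ for small $t$, so $\rho$ and $r$ are positive. Let $0<\sigma(x_0)<r$. The definition of $\rho$ provides $s\in(\sigma(x_0),\nu)$ with $Q(s)<1$. If $\sigma(x_k)\le\sigma(x_0)$, then Lemma~\ref{lem:maj} with $t=s$ shows that $x_{k+1}$ is well defined and
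\[
\sigma(x_{k+1})\le q(s)\sigma(x_k)\le Q(s)\sigma(x_k).
\]
By induction the whole sequence is well defined and $\sigma(x_k)\le Q(s)^k\sigma(x_0)$. Thus it stays in $B(x_*,r)$ and converges to $x_*$. Lemma~\ref{lem:maj} with $t=\sigma(x_0)$, together with $a\le C_2$ and $b\le C_1$, gives \eqref{eq:rate}. This proves Theorem~\ref{th:main}. For Theorem~\ref{th:sharp}, read the same lines with $a$, $b$, $q$ in place of $C_2$, $C_1$, $Q$.
\end{proof}

\begin{remark}
The variant in \cite{BG} in which \eqref{eq:maj} is assumed only for $\tau=0$ has the same proof. The first bound in \eqref{eq:two} is unaffected. By the triangle inequality through $F'(x_*)$ and Proposition~\ref{pr:chord}, the right side of \eqref{eq:scaled} may be replaced by $\lambda[f'(t)+f'(\tau t)+2]$. So both theorems hold with $tf'(t)-f(t)$ replaced throughout by $tf'(t)+f(t)+2t$, which is again nonnegative and $o(t)$.
\end{remark}

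\begin{remark}
We have taken $J$ to be defined on $\X$, as is done in \cite{BG} when $\prox_J^H$ is introduced. If $J$ is given only on $\Omega$, apply the theorems to the lower semicontinuous hull of its convex extension by $+\infty$. The hull lies below the extension, agrees with $J$ on $\Omega$, and has the same subgradients at $x_*$. Since the iterates lie in $\Omega$, they are also the unique minimizers of the subproblems for the original $J$.
\end{remark}

\section{Special cases}\label{sec:special}

The two cases below illustrate Theorem~\ref{th:sharp}. They play no part in the proofs above.

\subsection{Convergence under a Lipschitz condition}

\begin{corollary}
Let $\Omega,F,J,x_*,c,\beta,\delta$ be as in Theorem~\ref{th:main}, with $F'(x_*)$ injective and $-F'(x_*)^*F(x_*)\in\partial J(x_*)$. Suppose that $L>0$ satisfies $h:=c\beta L<1$ and
\[
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le L(1-\tau)\sigma(x),\qquad x\in B(x_*,\delta),\quad\tau\in[0,1].
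\]
Put $r:=\min\{(5-\sqrt{1+24h})/(6L),\,\delta\}$. For $x_0\in B(x_*,r)\setminus\{x_*\}$, the sequence \eqref{eq:method} is well defined, stays in $B(x_*,r)$, converges to $x_*$, and satisfies
\[
\|x_{k+1}-x_*\|\le\frac{L}{2[1-L\sigma(x_0)]}\|x_k-x_*\|^2+\frac{h}{[1-L\sigma(x_0)]^2}\|x_k-x_*\|.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:sharp} with $f(t)=Lt^2/2-t$. With $u=1-Lt>0$ we have $a(t)=L/(2u)$ and $b(t)=h/u^2$. Hence $q(t)<1$ if and only if $3u^2-u-2h>0$, that is, $Lt<(5-\sqrt{1+24h})/6$.
\end{proof}

For $c=0$ the first entry in $r$ is $2/(3L)$, the classical radius for Newton's method \cite{TW}. The corresponding entry in \cite{BG} is $\big(4+\kappa-\sqrt{(4+\kappa)^2-8}\,\big)/(2L)$, which tends to $0$ as $\kappa\to\infty$.

\subsection{A case of equality}

The following example adds a residual and a linear penalty to the one in \cite[Lemma~16]{FGO}. Let $f$ satisfy {\bf h1} and {\bf h2}, let $c\ge0$, and take
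\[
\X=\Y=\mathbb R,\quad\Omega=(-R,R),\quad x_*=0,\quad F(x)=c+\int_0^xf'(|u|)\,du,\quad J(x)=cx.
\]
Then $\beta=1$, $-F'(0)F(0)=c\in\partial J(0)$, and \eqref{eq:maj} holds with equality. For $x=t\in(0,\nu)$, the optimality condition of the step reads $f'(t)[c+f(t)+f'(t)(x_+-t)]+c=0$. Therefore
\[
x_+=-\big[a(t)t^2+b(t)t\big],
\]
and the bound of Lemma~\ref{lem:maj} is attained, for every such $f$, $c$ and $t$.

\section{Final remark}

The local theorem for the proximal Gauss-Newton method rests on one use of the monotonicity of $\partial J$ and one use of the convexity of $f'$. The example above shows that the resulting bound for a single step cannot be lowered. When $c>0$, it does not show that the radius in Theorem~\ref{th:sharp} is the largest for which the method converges, and we leave that question open.

\end{document}
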